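# Pareto GANs with Heavier Noise: Characterizing the Heavy-Tailed Distributions a Generator Can Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

A Pareto GAN passes generalized Pareto noise through a piecewise linear network. Huster et al. (2021) proved that, for scalar noise, an unbounded output inherits the tail index $\xi$ of the noise. Later work concluded that $n$ noise variables can produce extremes in only $n$ directions. We show that this restriction comes from matching the noise index to the data index, and that it disappears when the noise index is larger by an integer factor. We first find the tail law of every such generator, with a sharp rate in relative error for scalar outputs. We then characterize the laws on $\mathbb R^d$ that generators can approximate with small relative error at all thresholds simultaneously. Two noise variables suffice for every law with a Pareto tail, whatever its dimension and dependence. In total variation, a density with a regular Pareto tail in dimension $d\ge2$ can be approximated if and only if $\xi$ is $k$ times its tail index for an integer $d\le k\le n$. For densities of Hölder smoothness $s$, the network size needed for error $\varepsilon$ is $\Theta(\varepsilon^{-d/(2s)})$.

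## 1 INTRODUCTION

Floods, market losses and traffic bursts are heavy tailed, and they are also multivariate. A generative model for such data has to predict how large the extremes are and which features become large together.

Huster et al. (2021) addressed the first requirement with the Pareto GAN. Their main theorem (Theorem 2 of that paper) says that a piecewise linear function of generalized Pareto noise with index $\xi$, if unbounded above, has generalized Pareto excesses with the same index. Their proof treats scalar noise and scalar output, and gives no rate. Accordingly, they set $\xi$ equal to the tail index of the data.

Which heavy-tailed distributions can this architecture represent? The answers so far have been pessimistic. Lafon et al. (2023) state that its angular measure has at most $n$ atoms, where $n$ is the noise dimension. Girard et al. (2025) approximate general tail dependence by letting $n$ grow, with error of order $n^{-1/(d-1)}$.

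A network can, however, ignore its input unless $k$ coordinates are large at once. The output then has index $\xi/k$, and the ratios of the $k$ large coordinates stay random in the limit. These ratios can be used to choose a direction. Section 4 describes the resulting tails. Theorem 1 extends the theorem of Huster et al. to every noise dimension, and replaces weak convergence by a sharp relative error bound that is uniform over all events.

Section 5 contains our main results, which go in the converse direction. Theorem 2 identifies exactly the laws that generators approximate at all thresholds, for every $n$, $d$ and $\xi$. In particular, $n=2$ suffices where the earlier bound asks for $n$ of order $\varepsilon^{-(d-1)}$. Theorem 3 gives the exact condition for approximation in total variation. Theorem 4 determines the network size needed, up to a constant factor. The architecture is unchanged throughout.

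## 2 PRELIMINARIES

### 2.1 Pareto generators

We write $|x|=\max_i|x_i|$ and $\mathbb S=\{x\in\mathbb R^d:|x|=1\}$. A map is *piecewise linear* (PWL) if it is continuous and is affine on each of finitely many polyhedra covering its domain. ReLU networks are PWL. The *size* of a network is its number of weights and biases (Appendix A).

**Definition 1.** Let $\xi>0$, and let $Z_1,\dots,Z_n$ be independent with $\Pr(Z_i>z)=(1+\xi z)^{-1/\xi}$ for $z\ge0$. A *Pareto generator* is $X=f(Z)$ with $f:\mathbb R^n\to\mathbb R^d$ PWL. The set of laws of such generators is $\mathcal G(n,\xi)$.

Our negative results hold for all PWL maps. All our constructions are ReLU networks.

### 2.2 Tail distributions and tail distances

Let $\mathrm{GPD}_{\gamma,\sigma}$ be the law on $[0,\infty)$ with survival function $(1+\gamma x/\sigma)^{-1/\gamma}$. Let $\mathrm{Par}(\alpha)$ be the law on $[1,\infty)$ with survival function $x^{-\alpha}$. For a measure $P$ on $\mathbb R^d$ and $u\ge0$, put
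$$\bar P(u)=P(|x|>u),\qquad P_u(B)=P\big(|x|>u,\ x/|x|\in B\big),\quad B\subseteq\mathbb S .$$

**Definition 2.** A law $P$ has a *Pareto tail* $(\alpha,\Lambda)$ if $u^\alpha P_u$ converges weakly, as $u\to\infty$, to a finite nonzero measure $\Lambda$ on $\mathbb S$. We call $\alpha>0$ the exponent, $1/\alpha$ the tail index and $\Lambda$ the angular measure. Let $\nu$ be the measure on $\mathbb R^d\setminus\{0\}$ with $\nu_u=u^{-\alpha}\Lambda$ for all $u>0$. The tail is *regular* if $P$ and $\nu$ have Lebesgue densities and $u^\alpha|P-\nu|(|x|>u)\to0$.

Ordinary distances between laws barely see the tails. We therefore measure the error beyond each threshold relative to the probability of exceeding it.

**Definition 3.** For a law $P$ with unbounded support and any law $Q$, let
$$D_{\rm w}(P,Q)=\sup_{u\ge0}\frac{\|P_u-Q_u\|_{\rm BL}}{\bar P(u)},\qquad D_{\rm TV}(P,Q)=\sup_{u\ge0}\frac{|P-Q|(|x|>u)}{\bar P(u)},$$
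where $\|\cdot\|_{\rm BL}$ is the bounded Lipschitz norm.

For every $u$ we have $|\bar Q(u)/\bar P(u)-1|\le D_{\rm w}\le D_{\rm TV}$. Both distances control the bulk as well as the tail. The trivial generator $X=0$ has $D_{\rm TV}=1$.

## 3 RELATED WORK

Wiese et al. (2019) and Jaini et al. (2020) show that Lipschitz generators cannot make their noise heavier tailed. Allouche et al. (2022) approximate heavy-tailed quantile functions with a modified architecture. For the architecture of Definition 1, the closest results are those of Lafon et al. (2023, Section 3.2) and Girard et al. (2025) quoted above. The bound of $n$ atoms holds when the output has the same index as the noise. Section 6.2 shows that it fails otherwise.

Another line of work generates a radius and a direction separately and multiplies them outside the network (Lafon et al., 2023; Lhaut et al., 2026; Gupta and Deo, 2026). Gupta and Deo prove that splicing the exact bulk to a Pareto radius with the exact angular density gives vanishing relative error. We borrow this splicing idea, and show that a single ReLU network can carry out the whole construction.

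The effect of several simultaneously large coordinates is known as hidden regular variation (Lindskog et al., 2014). The index $\xi/k$ and the weak limit in Proposition 1 are instances of that principle, and we do not claim it as new.

We use sawtooth maps to reshape noise, as do Bailey and Telgarsky (2018) and Perekrestenko et al. (2021). Those papers and Yang et al. (2022) bound errors in Wasserstein-type distances, which do not control relative errors in the tail. Theorem 4 relies on the function approximation theorem of Yarotsky and Zhevnerchuk (2020), on classical rejection sampling, and on the counting method of Goldberg and Jerrum (1995).

## 4 THE TAIL LAWS OF PARETO GENERATORS

### 4.1 The order of a generator

Every PWL map $f$ stays within bounded distance of the homogeneous map $f_\infty(z)=\lim_{t\to\infty}f(tz)/t$ (Lemma 1).

**Definition 4.** The *order* of $f$ is the least number of nonzero coordinates of a vector $z\in[0,\infty)^n$ with $f_\infty(z)\ne0$.

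If there is no such vector, $f(Z)$ is bounded. So an unbounded generator has an order $k\in\{1,\dots,n\}$. The map $\min(z_1,\dots,z_k)$ shows that every value occurs.

### 4.2 Generators with scalar output

Define
$$r(u)=\begin{cases}u^{-1},&\xi<1,\\ u^{-1}\log u,&\xi=1,\\ u^{-1/\xi},&\xi>1.\end{cases}$$

**Theorem 1.** *Let $X=f(Z)$ be a scalar Pareto generator that is not bounded above. Let $k$ be the order of $\max(f,0)$, and let $\gamma=\xi/k$. There are constants $C,u_0$ such that, for all $u\ge u_0$ and all Borel sets $B$,*
$$\big|\Pr(X-u\in B\mid X>u)-\mathrm{GPD}_{\gamma,\gamma u}(B)\big|\le C\,r(u)\,\mathrm{GPD}_{\gamma,\gamma u}(B).$$
*For every $\xi$, the rate $r(u)$ in this bound is attained by a generator with $n\le2$.*

When $n=1$ we have $k=1$, and the theorem of Huster et al. follows. For any $n$, the excess has a density whose ratio to the generalized Pareto density tends to one uniformly.

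The proof is in the appendix. An exceedance needs $k$ large inputs. Given the remaining inputs, the network is a shifted copy of $f_\infty$ except in thin slabs around its creases. The rate comes from the shifts, the slabs, and the chance of an additional large input.

### 4.3 Generators with vector output

**Proposition 1.** *A Pareto generator of order $k$ has a Pareto tail $(k/\xi,\Lambda_f)$. Moreover:*

1. *$\Lambda_f$ is carried by finitely many linear subspaces of dimension at most $k$;*
2. *if $k=1$, then $\Lambda_f$ is carried by at most $n$ points;*
3. *$\Lambda_f$ always has an atom.*

## 5 REPRESENTING HEAVY TAILED DISTRIBUTIONS WITH GANS

### 5.1 Matching radius and direction

**Theorem 2.** *Let $P$ be any law on $\mathbb R^d$ with unbounded support. Then*
$$\inf_{Q\in\mathcal G(n,\xi)}D_{\rm w}(P,Q)=0$$
*if and only if $P$ has a Pareto tail $(\alpha,\Lambda)$ and one of the following holds:*

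1. *$\alpha\xi$ is an integer with $2\le\alpha\xi\le n$;*
2. *$\alpha\xi=1$ and $\Lambda$ is carried by at most $n$ points.*

So two noise variables, with twice the tail index of the data, are enough for every Pareto tail in every dimension.

The construction rests on two observations. Put $Y_i=1+\xi Z_i$ and
$$R=\min_{i\le k}Y_i,\qquad V=(Y_1-Y_k,\dots,Y_{k-1}-Y_k)/R .$$
First, $R$ is $\mathrm{Par}(k/\xi)$ and is independent of $V$. Second, for any ReLU network $g$, the product $R\,g(V)$ is exactly a ReLU network in $Z$: replace each bias $b$ by $bR$. This is the perspective transform of convex analysis. A network can therefore multiply a Pareto radius by an independent direction, although it cannot compute $V$ itself.

### 5.2 Matching in total variation

**Theorem 3.** *Let $P$ have a regular Pareto tail with exponent $\alpha$. If $d\ge2$, then*
$$\inf_{Q\in\mathcal G(n,\xi)}D_{\rm TV}(P,Q)=\begin{cases}0,&\text{if }\alpha\xi\text{ is an integer with }d\le\alpha\xi\le n,\\ 1,&\text{otherwise.}\end{cases}$$
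*If $d=1$, the infimum is zero exactly under the conditions of Theorem 2.*

For $d\ge2$, the usual choice $\xi=1/\alpha$ does no better in this distance than the generator $X=0$, however large $n$ is. The choice $\xi=d/\alpha$ succeeds with $n=d$.

**Remark 1.** For $d\ge2$, total variation cannot be replaced by the two-sided relative error of Theorem 1. If $C^{-1}P\le Q\le CP$, then the exponents agree and $\Lambda_f\le C\Lambda$. This is impossible, since $\Lambda_f$ has an atom and $\Lambda$ has none.

Huster et al. handle unequal marginal indices with the output layer $\mathrm{pow}(x,\beta)_i=\mathrm{sign}(x_i)|x_i|^{\beta_i}$. That layer also removes the restriction on $\xi$, provided that its exponents are multiplied by $d$.

**Corollary 1.** *Let $n\ge d\ge2$, $\xi>0$ and $\gamma\in(0,\infty)^d$. Suppose that the data, standardized by $\mathrm{pow}(\cdot,1/\gamma)$, have a law $P^*$ with a regular Pareto tail of exponent $1$. For every $\varepsilon>0$ there is a ReLU network $f$ such that the law $Q^*$ of $\mathrm{pow}(f(Z),d\gamma/\xi)$, standardized in the same way, satisfies $D_{\rm TV}(P^*,Q^*)\le\varepsilon$.*

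*Proof.* The bijection $\Psi=\mathrm{pow}(\cdot,\xi/d)$ preserves Lebesgue null sets. It satisfies $|\Psi(x)|=|x|^{\xi/d}$ and $\Psi(tx)=t^{\xi/d}\Psi(x)$ for $t>0$. Hence it preserves $D_{\rm TV}$, and it sends $P^*$ to a law with a regular Pareto tail of exponent $d/\xi$. It sends $Q^*$ to the law of $f(Z)$. Apply Theorem 3. ∎

### 5.3 The size of the generator

Let $A=\{1\le|x|\le2\}$. For a density $p$, let $p_j(x)=2^{j(\alpha+d)}p(2^jx)$.

**Definition 5.** For $\alpha,s,\rho,K>0$, the class $\mathcal P(\alpha,s,\rho,K)$ consists of the laws with a density $p$ such that:

- $p\ge1/K$ on $[-1,1]^d$, and $\|p\|_{C^s([-1,1]^d)}\le K$;
- there is a function $p_\infty$, homogeneous of degree $-\alpha-d$, such that for all $j\ge0$,
$$p_j,\,p_\infty\ge1/K\text{ on }A,\qquad\|p_\infty\|_{C^s(A)}\le K,\qquad\|p_j-p_\infty\|_{C^s(A)}\le K2^{-\rho j}.$$

**Theorem 4.** *Let $d\ge2$, and let $\alpha\xi$ be an integer with $d\le\alpha\xi\le n$. Let $W(\varepsilon)$ be the least $W$ such that every $P\in\mathcal P(\alpha,s,\rho,K)$ satisfies $D_{\rm TV}(P,Q)\le\varepsilon$ for the law $Q$ of some ReLU generator of size at most $W$. If $K$ exceeds a constant depending on $\alpha,s,d$, then there are $c,C>0$ such that, for all small $\varepsilon$,*
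$$c\,\varepsilon^{-d/(2s)}\le W(\varepsilon)\le C\,\varepsilon^{-d/(2s)}.$$

The lower bound uses only perturbations inside the unit cube. Thus matching the entire unbounded tail in relative error costs only a constant factor more than matching the bulk.

## 6 EXAMPLES

From here on, $a=1/\xi$ and $Y_i=1+\xi Z_i$. The $Y_i$ are independent $\mathrm{Par}(a)$ variables.

### 6.1 Univariate Distributions

The following generators have order one, with the stated tails for large $t$.

| Noise index | $X$ | $\Pr(X>t)$ |
|---|---|---|
| $\xi<1$ | $Y_1+1$ | $(t-1)^{-a}$ |
| $\xi=1$ | $Y_1+Y_2$ | $2t^{-1}+2t^{-2}\log(t-1)$ |
| $\xi>1$ | $\max(Y_1,Y_2)$ | $2t^{-a}-t^{-2a}$ |

In each row, $\Pr(X>2u\mid X>u)$ differs from $2^{-a}$ by an amount of exact order $r(u)$. Taking $B=(u,\infty)$ proves the last claim of Theorem 1.

### 6.2 Multivariate Distributions

Let $\Lambda=\sum_{j=1}^N\lambda_j\delta_{\theta_j}$ and $\xi=2/\alpha$. For $y_1>0$, define
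$$h_j(y)=(y_2-(2j-1)y_1)_+-2(y_2-2jy_1)_++(y_2-(2j+1)y_1)_+=y_1\big(1-|y_2/y_1-2j|\big)_+ .$$
At most one $h_j$ is nonzero at any point. The pair $(Y_1,Y_2/Y_1)$ has density $a^2x^{-\alpha-1}t^{-a-1}$ on $\{x\ge1,t\ge1\}$. So for $u\ge1$,
$$\Pr(h_j(Y)>u)=\kappa_ju^{-\alpha},\qquad\kappa_j=\frac a2\int_1^\infty(1-|t-2j|)_+^\alpha\,t^{-a-1}dt .$$
The law $Q$ of $\sum_j(\lambda_j/\kappa_j)^{1/\alpha}h_j(Y)\theta_j$ therefore satisfies $u^\alpha Q_u=\Lambda$ for all large $u$. Any $N$ atoms are realized exactly with two noise variables and one hidden layer of $2N+1$ units.

For a continuous example, take a centered multivariate Student law with $\alpha$ degrees of freedom. Then $p_j(x)$ is a constant multiple of $(4^{-j}+x^\top\Sigma^{-1}x/\alpha)^{-(\alpha+d)/2}$. So the law lies in $\mathcal P(\alpha,s,2,K)$ for every $s$, with $K$ depending on $s$. With $n=d\ge2$ and $\xi=d/\alpha$, Theorem 4 shows that the best error in $D_{\rm TV}$ decays faster than every power of the network size.

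## 7 CONCLUSIONS

We have determined the tail law of every Pareto generator and the class of laws that these generators approximate at all thresholds. The ratio of the noise index to the data index must be an integer. It must be at least two for general dependence, and at least $d$ for approximation in total variation.

These are results about representation, and they assume that the tail index is known. The networks of optimal size use weights of unrestricted magnitude and precision. We make no claim that gradient training finds them.

## A DEFINITIONS

A *ReLU network* is a directed acyclic graph in which each hidden unit applies $x\mapsto x_+$ to an affine function of inputs and earlier units. Each output is an affine function of inputs and hidden units. Since $x=x_+-(-x)_+$, intermediate affine quantities can be stored at a constant factor in size.

We write $\mathcal L(X)$ for the law of $X$. For a signed measure $\mu$, $|\mu|$ is its variation measure and $\|\mu\|$ is the total mass of $|\mu|$. On $\mathbb S$, $\|\mu\|_{\rm BL}$ is the supremum of $\int\varphi\,d\mu$ over $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. It metrizes weak convergence of finite positive measures.

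Write $s=l+\theta$ with $l$ an integer and $0<\theta\le1$. On a cube, $\|q\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $l$ and the $\theta$-Hölder constants of those of order $l$. On $A$ and $[-1,1]^d$, we take the maximum over the unit lattice cubes that make up the set.

We use three published results.

**Fact 1** (Yarotsky and Zhevnerchuk, 2020, Theorem 3.3). If $\|q\|_{C^s([0,1]^m)}\le K$ and $0<\eta\le1$, then some ReLU network of size at most $C_{s,m,K}\,\eta^{-m/(2s)}$ is uniformly within $\eta$ of $q$.

**Fact 2** (Warren's bound; Goldberg and Jerrum, 1995, Corollary 2.1). A list of $\ell\ge W$ real polynomials of degree at most $D$ in $W$ variables has at most $(8eD\ell/W)^W$ sign vectors in $\{-,0,+\}^\ell$.

**Fact 3** (Varshamov–Gilbert; Tsybakov, 2009, Lemma 2.9). For $m\ge8$, there are at least $2^{m/8}$ words in $\{0,1\}^m$ with pairwise Hamming distance at least $m/8$.

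## B PROOFS

### B.1 Proof of Proposition 1

Write $X=F(Y)$, where $F(y)=f((y-\mathbf 1)/\xi)$ is PWL with Lipschitz constant $L>0$. Let $\mathcal H$ be a finite family of affine functions containing the coordinate functions and the functions that define the polyhedra of $F$. On any set where all members of $\mathcal H$ have constant sign, $F$ equals one of its affine pieces.

For nonempty $I\subseteq\{1,\dots,n\}$, write points as $(y,v)\in\mathbb R^I\times\mathbb R^{I^c}$, and put $\langle v\rangle=1+|v|$. Let $\mathcal H_I$ be the set of nonzero linear forms $y\mapsto h(y,0)-h(0,0)$ with $h\in\mathcal H$. Their kernels cut $\mathbb R^I$ into finitely many open cones, which we call *chambers*.

**Lemma 1.** *The limit $F_\infty$ exists. It is $L$-Lipschitz and positively homogeneous, and $F-F_\infty$ is bounded. The map $F_\infty(\cdot,0)$ is linear on each chamber $\Gamma$. There is a constant $C_0$ such that, for each $v$, the map $F(\cdot,v)$ equals a single affine piece*
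$$F_\infty(y,0)+b_\Gamma(v),\qquad|b_\Gamma(v)|\le C_0\langle v\rangle,$$
*at all $y\in\Gamma$ outside the slabs $\{|h(y)|\le C_0\langle v\rangle\}$, $h\in\mathcal H_I$.*

*Proof.* For fixed $x$, the continuous function $t\mapsto F(tx)/t$ has derivative $-b/t^2$ except at finitely many $t$, where $b$ is the intercept of the active piece. Integrating over $[1,\infty)$ shows that $F_\infty$ exists and that $|F-F_\infty|\le\max|b|$. Homogeneity and the Lipschitz bound follow from the definition.

Take $C_0$ large. Then each member of $\mathcal H$ has constant sign at the points $(y,v)$ in question: either it does not depend on $y$, or it has the sign of its linear part in $y$. So a single piece applies, and its intercept as a function of $y$ is at most $C_0\langle v\rangle$ in norm. For $y\in\Gamma$, all large multiples $ty$ lie outside the slabs, and $F(ty,v)/t\to F_\infty(y,0)$. This identifies the linear part of the piece. ∎

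Since $F_\infty=f_\infty/\xi$, the map $F$ also has order $k$. Put $\alpha=ka$. For $x\in[0,\infty)^n$, let $x_{(k)}$ be its $k$-th largest coordinate. Setting all but the $k-1$ largest coordinates to zero gives a zero of $F_\infty$, so
$$|F_\infty(x)|\le L\,x_{(k)}.\tag{1}$$
Let $\mu_I(dy)=\prod_{i\in I}ay_i^{-a-1}dy_i$ on $(0,\infty)^I$, and define
$$\Lambda_f(B)=\sum_{|I|=k}\mu_I\Big\{y:|F_\infty(y,0)|>1,\ \frac{F_\infty(y,0)}{|F_\infty(y,0)|}\in B\Big\}.$$
This measure is finite by (1). It is nonzero because $\{y>0:|F_\infty(y,0)|>1\}$ is open, and is nonempty for some $I$.

Fix $0<c<1/(2L)$. By (1), for large $u$ the event $|X|\ge u$ forces at least $k$ coordinates of $Y$ above $cu$. More than $k$ are above $cu$ with probability $O(u^{-\alpha-a})$. Conditioning $Y_i$ to exceed $cu$ gives the law of $cuY_i$. So for $g(x)=\varphi(x/|x|)1\{|x|>1\}$ with $\varphi$ continuous,
$$u^\alpha\,\mathbb E\,g(X/u)=\sum_{|I|=k}c^{-\alpha}\,\mathbb E\big[g\big(F(cuY_I,Y_{I^c})/u\big);\ |Y_{I^c}|\le cu\big]+O(u^{-a}).$$
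The argument of $g$ tends to $F_\infty(cY_I,0)$. This limit has norm $1$ with probability zero, because each ray contains at most one point where $|F_\infty|=1$. By dominated convergence and (1), the right side tends to $\int\varphi\,d\Lambda_f$.

Part 1 follows from linearity on chambers. For part 2, each of the $n$ axes contributes at most one direction.

For part 3, choose $I$ with $|I|=k$ such that $F_\infty(\cdot,0)$ is not identically zero on $[0,\infty)^I$. It vanishes on the boundary of this orthant, so its extension by zero to $\mathbb R^I$ is continuous. The extension is linear on each chamber, zero on some, and nonzero on others. Any two chambers are joined by a chain in which neighbors share a $(k-1)$-dimensional wall. So on some chamber in the orthant, it is a nonzero linear map that vanishes on a hyperplane. This map has rank one, and the chamber gives positive mass to a set of at most two directions. ∎

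### B.2 Proof of Theorem 1

Replace $f$ by $\max(f,0)$, and keep the notation of B.1. Let $C_f=\Lambda_f(\mathbb S)$. We show that, uniformly over large $t$ and Borel sets $B\subseteq[t,2t]$,
$$\Pr(X\in B)=\int_BC_f\,\alpha x^{-\alpha-1}dx+O\big(r(t)\,t^{-\alpha-1}\operatorname{Leb}B\big).\tag{2}$$

Each affine piece of $F(\cdot,v)$ has the form $w(y)+b$, where $w$ belongs to a fixed finite set of linear forms and $|b|\le C_0\langle v\rangle$. Choose $C_1\ge C_0$ such that, whenever such a $w$ is a multiple of some $h\in\mathcal H_I$, we have $|w|\le C_1\langle v\rangle$ on the slab of $h$. Fix $0<c<\min\{1/(2L),1/(6C_1)\}$. For large $t$, $|v|\le ct$ then implies $C_1\langle v\rangle\le t/3$.

Let $\Omega_I=(ct,\infty)^I$. By (1), with $v=Y_{I^c}$,
$$\Pr(X\in B)=\sum_{|I|\ge k}\mathbb E\big[\mu_I\{y\in\Omega_I:F(y,v)\in B\};\ |v|\le ct\big].\tag{3}$$
The restriction of $\mu_I$ to $\Omega_I$ is $(ct)^{-|I|a}\mathcal L(ctY_I)$. A nonzero linear form in $Y_I$ has a bounded density, and two linearly independent forms have a bounded joint density. To see this, condition on all but one, or all but two, suitably chosen coordinates. Hence, uniformly in $b$,
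$$\mu_I\{y\in\Omega_I:w(y)+b\in B\}=O(t^{-|I|a-1}\operatorname{Leb}B)\quad\text{if }w\ne0,\tag{4}$$
and, if $w$ and $h$ are linearly independent,
$$\mu_I\{y\in\Omega_I:w(y)+b\in B,\ |h(y)|\le C_0\langle v\rangle\}=O(\langle v\rangle t^{-|I|a-2}\operatorname{Leb}B).\tag{5}$$

If a piece takes a value in $B$, then $w(y)\ge2t/3$, so $w\ne0$. By (4), the terms of (3) with $|I|>k$ contribute $O(t^{-a}t^{-\alpha-1}\operatorname{Leb}B)$.

Now let $|I|=k$. By Lemma 1, the set $\{y\in\Omega_I:F(y,v)\in B\}$ agrees outside the slabs with
$$\bigcup_\Gamma\{y\in\Gamma\cap\Omega_I:F_\infty(y,0)+b_\Gamma(v)\in B\}.\tag{6}$$
A point of either set satisfies $w(y)+b\in B$ for some piece. If it also lies in the slab of $h$, then $w$ is not a multiple of $h$, since otherwise $|w(y)|\le t/3$. By (5), the measures of the two sets differ by $O(\langle v\rangle t^{-\alpha-2}\operatorname{Leb}B)$.

For positive $y$, the condition $y\in\Omega_I$ in (6) is redundant, by (1) and $F_\infty(y,0)\ge2t/3$. By homogeneity, $\mu_I\{y\in\Gamma:F_\infty(y,0)>x\}=C_{I,\Gamma}\,x^{-\alpha}$, and these constants sum to $C_f$. So (6) has measure
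$$\sum_\Gamma C_{I,\Gamma}\int_B\alpha(x-b_\Gamma(v))^{-\alpha-1}dx=\sum_\Gamma C_{I,\Gamma}\int_B\alpha x^{-\alpha-1}dx+O(\langle v\rangle t^{-\alpha-2}\operatorname{Leb}B).$$
Finally,
$$\Pr(|v|>ct)=O(t^{-a})=O(r(t)),\qquad\mathbb E[\langle v\rangle;|v|\le ct]\le1+n\,\mathbb E\min(Y_1,ct)=O(t\,r(t)).$$
Substituting in (3) proves (2).

Since $r$ is eventually decreasing, summing (2) over $t=2^ju$ gives
$$\Pr(X\in B)=(1+O(r(u)))\int_BC_f\,\alpha x^{-\alpha-1}dx$$
for all Borel $B\subseteq(u,\infty)$. Divide by the case $B=(u,\infty)$. The function $\alpha u^\alpha(u+x)^{-\alpha-1}$ is the density of $\mathrm{GPD}_{\gamma,\gamma u}$, so the bound follows. Sharpness was shown in Section 6.1. ∎

### B.3 Lemmas for the constructions

For a signed measure $\mu$ on $\mathbb R^d$, put
$$\|\mu\|_\alpha=\sup_{u\ge0}(1+u)^\alpha|\mu|(|x|>u),\qquad\|\mu\|_{\alpha,\rm w}=\sup_{u\ge0}(1+u)^\alpha\|\mu_u\|_{\rm BL}\le\|\mu\|_\alpha .$$
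If $P$ has a Pareto tail of exponent $\alpha$, then $\bar P(u)\ge c(1+u)^{-\alpha}$ for all $u\ge0$. So these norms of $P-Q$ bound $D_{\rm TV}$ and $D_{\rm w}$, respectively, up to a constant.

Let $M\ge1$ and $R\sim\mathrm{Par}(\alpha)$. Then $(1+u)^\alpha\Pr(MR>u)\le(2M)^\alpha$. Consequently, if $T,T'$ are random vectors bounded by $M$ and independent of $R$,
$$\max\big\{\|\mathcal L(T)-\mathcal L(T')\|_\alpha,\ \|\mathcal L(RT)-\mathcal L(RT')\|_\alpha\big\}\le(2M)^\alpha\|\mathcal L(T)-\mathcal L(T')\|.\tag{7}$$

A *sampler* is a ReLU network applied to a uniform point $U\in[0,1]^m$, where $m\ge1$. It is *bounded by $M$* if its norm is at most $M$ on the cube. For $c\ge0$, let $\mathrm{clip}(x,c)$ clip each coordinate of $x$ to $[-c,c]$. This is a network of constant size in $(x,c)$.

**Splitting a uniform variable.** Given positive weights $\pi_1,\dots,\pi_N$ with sum one, cut $[0,1]$ into consecutive intervals of these lengths. Let $\zeta$ map each interval affinely onto $[0,1]$, alternately increasing and decreasing, so that $\zeta$ is continuous. Then $\zeta(U_1)$ is uniform and is independent of the interval containing $U_1$.

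Let $\chi_i:[0,1]\to[0,1]$ be a trapezoid that vanishes off the interior of the $i$-th interval and equals one on all but an arbitrarily short part of it. A network of size $O(N)$ computes $\zeta$ and all the $\chi_i$. Outside an event of arbitrarily small probability, it thus returns the indicator vector of a random index together with a fresh uniform variable.

**Lemma 2 (mixtures).** *Suppose that one network of size $W$ computes samplers $G_1,\dots,G_N$ on the same inputs, all bounded by $M$. Every mixture of their laws is approximated arbitrarily well in total variation by samplers on those inputs that have size $O(W+N)$ and are bounded by $M$.*

*Proof.* Discard components of weight zero, and use
$$\sum_i\mathrm{clip}\big(G_i(\zeta(U_1),U_2,\dots,U_m),\,M\chi_i(U_1)\big).$$
At most one term is nonzero, and it equals the corresponding $G_i$ when $\chi_i=1$. ∎

**Lemma 3 (splicing, $k\ge2$).** *Let $2\le k\le n$, $\alpha=ka$, $M\ge1$, $0<\pi<1$ and $0<\varepsilon\le1/2$. Let $G$ and $T$ be samplers bounded by $M$, with at most $k$ and $k-1$ inputs respectively, and with total size $W$. Put*
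$$Q^*=(1-\pi)\mathcal L(G)+\pi\mathcal L(RT),$$
*where $R\sim\mathrm{Par}(\alpha)$ is independent of $T$. Some ReLU generator of size $O(W+\log(M/\varepsilon))$ has a law $Q$ with $\|Q-Q^*\|_\alpha\le\varepsilon$. The implied constant depends only on $k,d,\xi$.*

*Proof.* **Step 1: independence.** Write $Y=(Y_1,\dots,Y_k)$, and define $R,V$ as in Section 5.1. The inverse change of variables is
$$y_i=\varrho\,w_i(v),\qquad w_i(v)=1+v_i-\min_{j\le k}v_j\ge1,\qquad v_k:=0,$$
where $(\varrho,v)\in[1,\infty)\times\mathbb R^{k-1}$. The map $y\mapsto(\min_i y_i,\,y_1-y_k,\dots,y_{k-1}-y_k)$ has determinant $\pm1$ on each piece, so $dy=\varrho^{k-1}d\varrho\,dv$. Hence $(R,V)$ has density
$$\alpha\varrho^{-\alpha-1}\cdot k^{-1}a^{k-1}\prod_{i\le k}w_i(v)^{-a-1}.$$
Thus $R\sim\mathrm{Par}(\alpha)$ is independent of $V$, and the log-density of $V$ is Lipschitz on $\mathbb R^{k-1}$. The log-density of $V_1$ is then Lipschitz on $\mathbb R$, so its density is bounded. Choose $t$ such that $E=\{V_1>t\}$ has probability $\pi$.

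**Step 2: uniform inputs.** For an integer $\ell\ge1$, let $\tau(x)$ be the $(3\ell+1)$-fold iterate of the tent map $z\mapsto(\min(2z,2-2z))_+$, evaluated at $(x+2^\ell)/2^{\ell+1}$. This network has size $O(\ell)$ and takes values in $[0,1]$. It maps each grid interval of length $4^{-\ell}$ in $[-2^\ell,2^\ell]$ affinely onto $[0,1]$.

Put $U'=\tau(V)$ and $U''=\tau(Y)$, coordinatewise, and let $\delta=2^{-\ell\min(a,1)}$. We claim that each of $(1_E,U')$ and $(1_E,U'')$ is within $O(\delta)$ in total variation of the product of a Bernoulli$(\pi)$ law and a uniform law.

With probability $1-O(\delta)$ we have $Y\in[1,2^\ell]^k$, and then $|V|\le2^\ell$. On $[1,2^\ell]^k$, the function $V_1$ is $(2+2^\ell)$-Lipschitz in $Y$. So in either set of coordinates, the grid cubes in these ranges on which $1_E$ is not constant lie inside
$$\mathcal N=\{|V_1-t|\le3\cdot2^{-\ell}\},$$
and $\Pr(\mathcal N)=O(\delta)$. Both $Y$ and $V$ have Lipschitz log-densities on their supports. Conditionally on any other grid cube in these ranges, the image under $\tau$ therefore has density $1+O(4^{-\ell})$. This proves the claim.

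**Step 3: the network.** Let $\chi_\pm(v)=\min\{1,2^\ell(\pm(v_1-t))_+\}$, and define
$$X=\mathrm{clip}\big(G(U''),\,MR\chi_-(V)\big)+R\,\mathrm{clip}\big(T(U'),\,M\chi_+(V)\big).$$
The quantities $R$, $RV$ and $U''$ are ReLU networks in $Z$. Both $R\chi_-(V)$ and the second summand have the form $R\,g(V)$ for a network $g$. To compute such a quantity, feed $RV$ into $g$ and replace each bias $b$ by an edge of weight $b$ from $R$. Since $R>0$ and the ReLU is positively homogeneous, the value of every unit is multiplied by $R$. So $X$ is a ReLU generator of size $O(W+\ell)$.

**Step 4: the error.** Let $X^0=1_{E^c}G(U'')+1_ER\,T(U')$. Then $X=X^0$ off $\mathcal N$, both are bounded by $MR$, and $\mathcal N$ is independent of $R$. So the variation of $\mathcal L(X)-\mathcal L(X^0)$ on $\{|x|>u\}$ is $O(\delta)\Pr(MR>u)$.

The same bound holds for $\mathcal L(X^0)-Q^*$, by Step 2. On $E^c$, use $|G|\le M$ and $1\{u<M\}\le\Pr(MR>u)$. On $E$, use the independence of $R$ and $(1_E,U')$. Hence $\|Q-Q^*\|_\alpha=O(\delta M^\alpha)$, which is at most $\varepsilon$ for some $\ell=O(\log(M/\varepsilon))$. ∎

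**Lemma 4 (splicing, $k=1$).** *Let $\Lambda=\sum_{i=1}^m\lambda_i\delta_{\theta_i}$ with $1\le m\le n$ and all $\lambda_i>0$, and let $\nu$ be the associated measure of exponent $a$. For large $M$, put $\pi=\Lambda(\mathbb S)M^{-a}$. For every one-input sampler $G$ bounded by $M$, some ReLU generator has a law $Q$ with*
$$\big\|Q-(1-\pi)\mathcal L(G)-\nu|_{\{|x|>M\}}\big\|_a\le CM^{-a},$$
*where $C$ does not depend on $M$ or $G$.*

*Proof.* Put $H_i=\lambda_i^{1/a}Y_i$ and $H=\max_{i\le m}H_i$. Given $H\le M$, the variable $H_1$ has a continuous positive density on a compact interval. Let $\phi$ be a PWL interpolant of its conditional distribution function. As the mesh shrinks, the conditional density of $\phi(H_1)$ tends uniformly to one. Choose the mesh so that the error is at most $M^{-2a}$, and set
$$X^0=1\{H\le M\}\,G(\phi(H_1))+\sum_{i\le m}\theta_iH_i1\{H_i>M\}.$$
There are three contributions to its law.

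- The event $H\le M$ has probability $1-\pi+O(M^{-2a})$, and on it $|X^0|\le M$.
- The event that only $H_i$ exceeds $M$ contributes $1-O(M^{-a})$ times the part of $\nu|_{\{|x|>M\}}$ that comes from $\lambda_i\delta_{\theta_i}$.
- The event that at least two of the $H_i$ exceed $M$ and $|X^0|>u$ has probability $O(M^{-a}\max(M,u)^{-a})$, since it implies $mH>u$.

So $\mathcal L(X^0)$ satisfies the required bound.

It remains to remove the jumps. Let $\chi(h)=1\{h\le M\}$ and $\psi(h)=h1\{h>M\}$ outside $[M-\delta,M]$, and extend both continuously and affinely across that interval. Put
$$X=\mathrm{clip}\big(G(\phi(H_1)),M\chi(H)\big)+\sum_i\theta_i\psi(H_i).$$
Then $X\ne X^0$ only if $H_i\in[M-\delta,M]$ for some $i$. On that event, both vectors are bounded by $(m+1)\max(M,\max_{j\ne i}H_j)$. This bound is independent of the event, and it exceeds $u$ with probability $O(M^a(1+u)^{-a})$. Hence $\|\mathcal L(X)-\mathcal L(X^0)\|_a\to0$ as $\delta\to0$. ∎

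### B.4 Proof of Theorem 2

**Necessity.** Suppose that $D_{\rm w}(P,Q^i)=\varepsilon_i\to0$, with all $\varepsilon_i\le1/2$. Then $\bar Q^i/\bar P\in[1/2,3/2]$. So all the $Q^i$ are unbounded, and by Proposition 1 they have the same order $k\le n$. Let $\alpha=k/\xi$, and let $\Lambda_i$ be their angular measures.

For large $u$, $u^\alpha\bar P(u)$ lies between positive constants $c$ and $C$. Hence
$$\limsup_{u\to\infty}\|u^\alpha P_u-\Lambda_i\|_{\rm BL}\le C\varepsilon_i .$$
Since $\mathbb S$ is compact, every sequence $u\to\infty$ has a subsequence along which $u^\alpha P_u$ converges weakly. By the display, each such limit equals $\lim_i\Lambda_i$. So $P$ has a Pareto tail $(\alpha,\Lambda)$ with $\Lambda=\lim_i\Lambda_i\neq0$. If $k=1$, each $\Lambda_i$ is carried by at most $n$ points. Passing to a subsequence along which the points and their masses converge shows the same for $\Lambda$.

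**Sufficiency.** Let $k=\alpha\xi$. For large $M$, put
$$\pi=\Lambda(\mathbb S)M^{-\alpha},\qquad\beta=P(\,\cdot\mid|x|\le M),\qquad P^M=(1-\pi)\beta+\nu|_{\{|x|>M\}}.$$
The last term equals $\pi\mathcal L(RM\Theta)$, where $\Theta\sim\Lambda/\Lambda(\mathbb S)$ is independent of $R\sim\mathrm{Par}(\alpha)$.

On $\{|x|\le M\}$, the measure $P-P^M$ has total variation $|\pi-\bar P(M)|=o(M^{-\alpha})$. At threshold $u$, its remaining part contributes $\|P_v-\nu_v\|_{\rm BL}=o(v^{-\alpha})$, where $v=\max(u,M)$. Thus $\|P-P^M\|_{\alpha,\rm w}\to0$ as $M\to\infty$.

Fix $M$, and let $\delta>0$. Partition $[0,M]$ into finitely many single points and open intervals, so that each open interval has probability at most $\delta$ under the radial law of $\beta$. Partition $\mathbb S$ into finitely many Borel sets of diameter at most $\delta$. Move the $\beta$-mass of each product cell to one point of that cell, leaving the origin fixed. Any threshold cuts at most one radial interval. So the resulting finitely supported law $\beta'$ satisfies $\|\beta_u-\beta'_u\|_{\rm BL}\le3\delta$ for all $u$. By Lemma 2 applied to constants, there is a one-input sampler $G$ bounded by $M$ with $\|\mathcal L(G)-\beta'\|\le\delta$.

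If $k=1$, Lemma 4 gives a generator with $\|Q-P^M\|_{\alpha,\rm w}=O(M^{-a}+\delta M^\alpha)$.

If $k\ge2$, round $\Theta$ to a finitely supported $\Theta'\in\mathbb S$ with $|\Theta-\Theta'|\le\delta$. This changes $\mathcal L(RM\Theta)$ by at most $(2M)^\alpha\delta$ in $\|\cdot\|_{\alpha,\rm w}$. Lemma 2 gives a one-input sampler $T$ bounded by $M$ with $\|\mathcal L(T)-\mathcal L(M\Theta')\|\le\delta$. Lemma 3 and (7) give a generator with $\|Q-P^M\|_{\alpha,\rm w}=O(\delta M^\alpha)$.

In both cases, choose $M$ large and then $\delta$ small. ∎

### B.5 Proof of Theorem 3

**Sufficiency.** Take $P^M$ as in B.4. Regularity and the same two estimates give $\|P-P^M\|_\alpha\to0$. Fix $M$.

The law $\beta$ has a density on $[-M,M]^d$. So it is a total variation limit of finite mixtures of uniform laws on subcubes. Since $\nu$ has a density, $\Theta$ has a density on the faces of $\mathbb S$. So $\mathcal L(M\Theta)$ is a total variation limit of finite mixtures of uniform laws on $(d-1)$-dimensional cubes in $M\mathbb S$. For $d=1$ these cubes are points.

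Each of these uniform laws has an affine sampler. Lemma 2 therefore gives samplers $G$ and $T$, bounded by $M$, whose laws are arbitrarily close in total variation to $\beta$ and $\mathcal L(M\Theta)$. They have $d$ and $\max(d-1,1)$ inputs. If $k=\alpha\xi\ge\max(d,2)$, apply Lemma 3 and (7). If $d=k=1$, apply Lemma 4 and (7). Letting $M\to\infty$ shows that the infimum is zero.

**Necessity.** For $d=1$, use $D_{\rm w}\le D_{\rm TV}$ and Theorem 2.

Let $d\ge2$ and $\alpha\xi\notin\{d,\dots,n\}$, and take any generator. If it is bounded, or if its order is not $\alpha\xi$, then $\bar Q(u)/\bar P(u)$ tends to $0$ or $\infty$. So $D_{\rm TV}\ge1$.

Otherwise its order is $\alpha\xi<d$. By Proposition 1, $\Lambda_f$ is carried by finitely many proper subspaces, which are $\Lambda$-null because $\nu$ has a density. Testing against continuous functions on $\mathbb S$ bounded by one, and letting $u\to\infty$, gives
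$$D_{\rm TV}(P,Q)\ge\|\Lambda-\Lambda_f\|/\Lambda(\mathbb S)\ge1 .$$
The generator $X=0$ attains the value $1$. ∎

### B.6 Proof of Theorem 4

**Lemma 5.** *Let $q\ge1/K$ on $[0,1]^m$, with $\|q\|_{C^s}\le K$. For $0<\eta\le1$, there is an $m$-input sampler of size $O(\eta^{-m/(2s)})$, with values in $[0,1]^m$, whose law is within $O(\eta)$ of $q/\int q$ in total variation. The constants depend only on $m,s,K$.*

*Proof.* We may assume that $\eta$ is small. Put $s'=\min(s,1)$, so that $q$ varies by $O(h^{s'})$ on a cube of side $h$. Take nested dyadic grids with a coarse side $h\asymp\eta^{1/(4s)}$ and a fine side $h'\asymp\eta^{1/s'}$. Let $\hat q$ be the network of Fact 1, and let $N=\lceil4s/s'\rceil$. Consider the following procedure.

1. Choose a coarse cube $\Delta$ with probability proportional to $\int_\Delta q$. Let $q_\Delta=\max_\Delta q$.
2. For $i=1,\dots,N$, independently draw $x_i$ uniformly from the lower corners of the fine cubes in $\Delta$, and draw $t_i$ uniformly from $h'\mathbb Z\cap[0,1)$. Accept $x_i$ if $q_\Delta t_i\le\hat q(x_i)$.
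3. Output a uniform point of the fine cube at the first accepted $x_i$, or at $x_1$ if none is accepted.

Since $h'=O(\eta)$ and $q/q_\Delta\ge K^{-2}$, a point $x$ is accepted with probability $(1+O(\eta))q(x)/q_\Delta$. So each trial fails with probability $O(h^{s'}+\eta)$, and all $N$ fail with probability $O(\eta)$.

Given $\Delta$ and success, the chosen point has probability proportional to its acceptance probability. Also, $h'^{\,m}q(x)$ is within a factor $1+O(\eta)$ of the integral of $q$ over the fine cube at $x$, and $q$ varies by a factor $1+O(\eta)$ on that cube. Hence the output is within $O(\eta)$ of $q/\int q$.

We now implement the procedure. Split $U_1$ once to choose $\Delta$, at size $O(h^{-m})$. The corner of $\Delta$ and the number $q_\Delta$ are linear in the indicator vector. Split the fresh uniform variable $O(\log(1/\eta))$ more times, with equal weights, to obtain the binary digits of all $x_i$ and $t_i$. Use the last fresh uniform variable and $U_2,\dots,U_m$ in step 3. Choose the trapezoids so that all splits are exact outside an event of probability $\eta$.

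The product of a bit $b$ and a number $x\in[0,K]$ is $(x-K(1-b))_+$. This computes $q_\Delta t_i$ digit by digit, and it also performs the selection in step 3. The difference $\hat q(x_i)-q_\Delta t_i$ takes finitely many values, so a sufficiently steep ramp computes the acceptance bit exactly. Finally, clip the output to $[0,1]^m$. The total size is
$$O\big(h^{-m}+\log(1/\eta)+N\eta^{-m/(2s)}\big)=O(\eta^{-m/(2s)}).\qquad∎$$

**Upper bound.** All constants below are uniform over the class. In particular, $\bar P(u)\asymp(1+u)^{-\alpha}$. Put
$$J=\lceil\rho^{-1}\log_2(1/\varepsilon)\rceil,\qquad M=2^J,\qquad\pi=\bar P(M).$$

*The tail.* On $\{|x|>M\}$ we have $|p/p_\infty-1|\le K^2\varepsilon$. Let $\Theta$ have density proportional to $p_\infty$ on the faces of $\mathbb S$. Then $RM\Theta$ has density proportional to $p_\infty$ on $\{|x|>M\}$, so
$$\big\|P|_{\{|x|>M\}}-\pi\mathcal L(RM\Theta)\big\|_\alpha=O(\varepsilon).$$
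Apply Lemma 5 on each unit $(d-1)$-dimensional cube of $\mathbb S$, and then apply Lemma 2. This gives a $(d-1)$-input sampler $T$ of size $O(\varepsilon^{-(d-1)/(2s)})$, bounded by $M$, with $\|\mathcal L(T)-\mathcal L(M\Theta)\|=O(\varepsilon)$. Since $\pi M^\alpha=O(1)$, inequality (7) gives
$$\big\|P|_{\{|x|>M\}}-\pi\mathcal L(RT)\big\|_\alpha=O(\varepsilon).\tag{8}$$

*The bulk.* For $0\le j<J$, put $\lambda_j=\min(1,2K^22^{-\rho j})\ge\varepsilon$, and write
$$p_j=(1-\lambda_j)p_\infty+\lambda_jg_j\quad\text{on }A.$$
Either $g_j=p_j$ or $\|g_j-p_\infty\|_{C^s(A)}\le1/(2K)$. In both cases $g_j\ge1/(2K)$ and $\|g_j\|_{C^s(A)}\le2K$. The restriction of $P$ to $2^jA$ is the image of $2^{-j\alpha}p_j(x)\,dx$ under $x\mapsto2^jx$.

Use Lemma 5, on each unit cube separately, to build samplers for:

- $p$ on $[-1,1]^d$, with $\eta=\varepsilon$;
- $p_\infty$ on $A$, with $\eta=\varepsilon$, built once and shared by all $j$;
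- each $g_j$ on $A$, with $\eta=\varepsilon/\lambda_j$.

Their total size is
$$O\Big(\varepsilon^{-d/(2s)}\Big(1+\sum_j\lambda_j^{d/(2s)}\Big)\Big)=O(\varepsilon^{-d/(2s)}).$$
Rescale them by the factors $2^j$, and give each its exact weight in the above decomposition of $P$. The error from $[-1,1]^d$ is $O(\varepsilon)$. The error from level $j$ has total variation $O(\varepsilon2^{-j\alpha})$ and is supported in $\{|x|\le2^{j+1}\}$. Summing over the levels with $2^{j+1}>u$ gives $O(\varepsilon(1+u)^{-\alpha})$.

Apply Lemma 2 to these $O(J)$ components, with error $\varepsilon M^{-\alpha}$. We obtain a $d$-input sampler $G$ of size $O(\varepsilon^{-d/(2s)})$, bounded by $M$, with
$$\big\|P|_{\{|x|\le M\}}-(1-\pi)\mathcal L(G)\big\|_\alpha=O(\varepsilon).\tag{9}$$

Since $\log(M/\varepsilon)=O(\log(1/\varepsilon))$, Lemma 3 together with (8) and (9) gives a generator of size $O(\varepsilon^{-d/(2s)})$ with $D_{\rm TV}=O(\varepsilon)$. Rescaling $\varepsilon$ proves the upper bound.

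**Lower bound.** Fix a smooth positive density $p^0$ that is a constant multiple of $\|x\|_2^{-\alpha-d}$ on $\{|x|\ge1\}$. Assume that $K$ is large enough that $p^0\in\mathcal P(\alpha,s,\rho,K/2)$. Fix a smooth function $\varphi$ with compact support in $(0,1)^d$, with integral zero, and with positive integral over $B_0=(0,\frac12)\times(0,1)^{d-1}$.

For an integer $N$ and a binary word $\omega$ indexed by $i\in\{0,\dots,N-1\}^d$, put
$$p^\omega(x)=p^0(x)+\kappa N^{-s}\sum_i\omega_i\varphi(Nx-i),\qquad B_i^N=(i+B_0)/N .$$
The bumps have disjoint supports, so the perturbation has $C^s$ norm $O(\kappa)$. For a small constant $\kappa$, all the laws $P^\omega$ therefore lie in the class.

By Fact 3, there is a set of at least $2^{N^d/8}$ words whose vectors $(P^\omega(B_i^N))_i$ are pairwise at $\ell^1$ distance at least $c_1N^{-s}$. Let $N$ be the largest integer with $c_1N^{-s}\ge5\varepsilon$, so that $N\asymp\varepsilon^{-1/s}$.

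Suppose that each of these words has a network $f^\omega$ of size at most $W$ whose law $Q^\omega$ satisfies $D_{\rm TV}(P^\omega,Q^\omega)\le\varepsilon$. Taking $u=0$ gives
$$\sum_i|Q^\omega(B_i^N)-P^\omega(B_i^N)|\le\varepsilon .$$
Draw $m=O(N^{3d}\varepsilon^{-2})$ independent copies of $Z$. By Hoeffding's inequality and a union bound over at most $N^d2^{N^d}$ pairs $(\omega,i)$, there is a realization $z_1,\dots,z_m$ with the following property. For every pair, the fraction of the points $f^\omega(z_l)$ lying in $B_i^N$ is within $\varepsilon N^{-d}$ of $Q^\omega(B_i^N)$. Each empirical vector is then within $2\varepsilon$ of $(P^\omega(B_i^N))_i$ in $\ell^1$. So the arrays
$$\big(1\{f^\omega(z_l)\in B_i^N\}\big)_{l,i}$$
are distinct for distinct words.

We count the arrays that networks of size at most $W$ can produce. There are $(W+n+d)^{O(W)}$ architectures. Fix one. For each $z_l$ and each of the at most $2^W$ on/off patterns of the hidden units, every preactivation and every output is a polynomial of degree at most $W$ in the parameters.

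List these preactivations, and list each output minus each threshold $j/(2N)$ for $0\le j\le2N$. The list has at most $m2^W(W+d(2N+1))$ polynomials. Their signs determine the true on/off patterns, unit by unit, and then determine the array. By Fact 2, and since $m$ is polynomial in $N$, the logarithm of the total number of arrays is $O(W^2+W\log N)$.

Hence $N^d=O(W^2+W\log N)$. This gives $W\ge c'N^{d/2}\ge c\,\varepsilon^{-d/(2s)}$ for small $\varepsilon$. ∎
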